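# The Size of Edge-Branching Search Trees for the Quadratic Minimum Spanning Tree Problem with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much branch-and-bound, branching on edges, saves over complete enumeration for the quadratic minimum spanning tree problem. The graph has $n$ vertices, $\tau$ spanning trees and edge-connectivity $\Omega(n)$. All costs are bounded, and the interaction costs are independent with a fixed nonconstant distribution. We first study level $K$ of the linear programming hierarchy of Pereira, Gendreau and da Cunha. With high probability, starting from a locally optimal tree, every branching rule produces $\tau n^{-\Theta(r)}$ nodes, where $r=n^{3/4}\log^{1/4}n+n^{2/3}K^{1/3}$. Contracting the imposed edges before building the relaxation improves $r$ to $n^{3/4}(K+\log n)^{1/4}$. We then show that, for $K\le n^{2/5}$, no cost-independent relaxations with $n^K$ inequalities improve the latter value by more than a factor $O(\sqrt{\log n})$, even with the standard semidefinite constraint added. Among such relaxations of polynomial size, the first level of the hierarchy is already optimal up to a constant factor in $r$.

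**Keywords:** Quadratic 0-1 programming, Branch-and-bound, Extended formulations, Probabilistic analysis, Spanning trees

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and $\tau$ spanning trees, and let $Q=(q_{ij})_{i,j\in E}$ be a cost matrix. The quadratic minimum spanning tree problem (QMSTP), introduced by Assad and Xu [1], asks for a spanning tree $T$ that minimizes

$$q(T)=\sum_{i,j\in T}q_{ij}.$$

Pereira, Gendreau and da Cunha [17] proposed a hierarchy of linear programming (LP) bounds for QMSTP and built branch-and-bound (BB) algorithms on its first two levels. They solved structured instances with 50 vertices. On their classes CP and OP1, whose costs are drawn independently, they reached only 20 and 18 vertices. We ask how far a higher level, a different relaxation or a better choice of branching edges can improve such algorithms on independent costs.

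### 1.1 Literature Review

The first level of the hierarchy, formulation $F_1$ of [17], comes from the reformulation-linearization technique (RLT). Level $K$, formulation $F_2$, enumerates forests with $K$ edges. Later LP bounds are due to Rostami and Malucelli [19] and Sotirov and Verchère [20]. Guimarães, da Cunha and Pereira [8] and de Meijer et al. [14] used semidefinite constraints. We know of no asymptotic analysis of the search trees produced by any of these bounds.

The closest earlier result concerns the quadratic assignment problem (QAP). Dyer, Frieze and McDiarmid [6] showed that BB based on one particular LP relaxation needs $n^{\Omega(n)}$ nodes on random instances. The concentration of all solution values of a random QAP was studied by Burkard and Fincke [3] and Rhee [18].

Lower bounds for arbitrary LP relaxations of constraint satisfaction problems were proved by Chan et al. [4] and Kothari, Meka and Raghavendra [9]. Brown-Cohen and Raghavendra [2] treated random instances, and Pelleriti and Pokutta [16] recently obtained exponential bounds for linear and semidefinite formulations. These results concern a single relaxation. A BB algorithm uses exponentially many, on subproblems that it selects after seeing the costs.

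Our treatment of arbitrary relaxations uses the decomposition into blockwise-dense distributions of Göös et al. [7], in the manner of [2, 9]. It also uses local Gaussian rounding, as in Charikar, Makarychev and Makarychev [5].

### 1.2 Outline of the Paper and Main Contributions

Section 2 fixes the model: edge-connectivity $\Omega(n)$, bounded independent costs, and branching on one edge at a time. We write the number of BB nodes as $\tau n^{-r}$, so that a larger $r$ means a larger saving. The following estimates hold with high probability. The two-sided ones assume a locally optimal initial tree, as in [17].

| Bound used at each node | Value of $r$, for every branching rule |
|---|---|
| Level $K$, with the branching variables fixed | $\Theta(n^{3/4}\log^{1/4}n+n^{2/3}K^{1/3})$ |
| Level $K$, built after contracting the imposed edges | $\Theta(n^{3/4}(K+\log n)^{1/4})$ |
| Any cost-independent LP with $n^K$ inequalities, $K\le n^{2/5}$ | $O\big(n^{3/4}(K\log n\cdot\min\{K,\log n\})^{1/4}\big)$ |

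All three rows remain valid when the standard semidefinite constraint is added.

In Section 3, we show that a search tree with few leaves has a leaf containing a large product family of spanning trees. In Section 4, we prove the first two rows. Without contraction, levels up to $n^{1/4}$ change $r$ by at most a constant factor, and in either variant every level $K=o(n)$ needs $\tau^{1-o(1)}$ nodes.

In Section 5, we prove the third row. It shows that no cost-independent LP of polynomial size improves on $F_1$ by more than a constant factor in $r$. Two technical lemmas are proved in Appendix A.

## 2 Random Instances, Search Trees and Bounds

Logarithms are natural and $n$ is large. We write "whp" for "with probability tending to one". The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

We use the bounded differences inequality [12]. If $h$ is a function of independent variables and changing the $i$-th one changes $h$ by at most $d_i$, then $\Pr(h\le \mathbb Eh-u)\le\exp(-2u^2/\sum d_i^2)$. For sums, this is Hoeffding's inequality.

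### 2.1 Random Instances

Throughout the paper we assume the following.

- The edge-connectivity of $G$ is at least $\alpha n$, for a constant $\alpha>0$.
- The costs $c_{ij}=q_{ij}+q_{ji}$ of unordered pairs of distinct edges are independent. They have a fixed distribution on $[0,1]$, with mean $\mu$ and variance $\sigma^2>0$.
- The diagonal costs $q_{ii}$ are arbitrary numbers in $[0,1]$.

After scaling, this includes the cost models CP and OP1. Implicit constants depend only on $\alpha$ and on the distribution. Put

$$M=\mu\binom{n-1}{2},\qquad \Delta=n^{3/2}\sqrt{\log n},\qquad \Lambda(H,T)=\sum_{i\in H}\sum_{j\in T\setminus\{i\}}(c_{ij}-\mu).$$

A spanning tree is *locally optimal* if no exchange of one edge lowers its cost.

**Proposition 1.** *The following hold whp.*

*(a) For all $H\subseteq T\subseteq E$, we have $|\Lambda(H,T)|\le3|T|\sqrt{|H|\log n}$. In particular, the costs of any two spanning trees differ by at most $4\Delta$.*

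*(b) Every locally optimal tree costs at most $M-\sigma\Delta/5$.*

*(c) At most $\tau n^{-\sigma^2n/50}$ spanning trees cost at most $M-\sigma\Delta/10$.*

*Proof.* (a) The squared coefficients in $\Lambda(H,T)$ sum to at most $2|H||T|$. Hence the bound fails for a given pair with probability at most $2n^{-9|T|}$. There are at most $n^{2s}$ pairs with $|T|=s$, so a union bound applies. For the second claim, note that a spanning tree satisfies $q(T)=M+\frac12\Lambda(T,T)+\sum_{i\in T}q_{ii}$.

(b) Fix a spanning tree $T$ and put $\phi(f)=\sum_{j\in T\setminus\{f\}}(c_{fj}-\mu)$. Call an edge $f\notin T$ *cheap* if $\phi(f)\le-\frac\sigma2\sqrt{n\log n}$. These events are independent, and by the Berry–Esseen theorem each has probability at least $n^{-1/4}$.

Remove any $\lceil\sqrt n\rceil$ edges from $T$. By edge-connectivity, at least $\alpha n^{3/2}/3$ edges outside $T$ join different components of what remains. The probability that none is cheap is at most $\exp(-\alpha n^{5/4}/3)$. There are at most $n^n2^n$ choices of $T$ and of the removed edges. Thus whp, in every spanning tree, all but at most $\sqrt n$ edges lie on the fundamental cycle of a cheap edge.

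If $T$ is locally optimal and $e\in T$ lies on the cycle of $f$, then $0\le q(T-e+f)-q(T)\le\phi(f)-\phi(e)+2$. Every exceptional edge has $\phi(e)\le n$. Therefore

$$q(T)-M\le n+\tfrac12\sum_{e\in T}\phi(e)\le-(\sigma/4-o(1))\Delta.$$

(c) By Hoeffding's inequality, a fixed tree is this cheap with probability at most $n^{-\sigma^2n/25}$. Apply Markov's inequality. □

### 2.2 Search Trees

A *node* is given by disjoint sets $E_1$ and $E_0$ of imposed and forbidden edges. Its *trees* are the spanning trees that contain $E_1$ and avoid $E_0$. Its *rank* is $s=n-1-|E_1|$.

A node is pruned if it has no trees or if its bound is at least the incumbent value. Otherwise the algorithm chooses an unfixed edge, imposes it in one child and forbids it in the other. This choice and the order of exploration may depend on the costs in any way. Fixing a variable by a bound test counts as a branching with one pruned child. In particular, no leaf that contains a tree has a bound below the optimum.

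### 2.3 Two Variants of the Hierarchy

Let $x_i$ be the variable of edge $i$, and let $y_{ij}$ stand for $x_ix_j$. The LP relaxation of $F_2$ gives a nonnegative weight to each forest $H$ with $K$ edges, together with a convex combination of spanning trees containing $H$. It sets $x_i$ to the total weight of the forests containing $i$, and $(y_{ij})_j$ to the corresponding weighted sum of trees. It requires $y$ to be symmetric and $x$ to lie in the spanning tree polytope, and it minimizes $\sum q_{ij}y_{ij}$.

Put $N=n-1$ and $k=K$. After normalizing the weights, a feasible solution is a random pair $H\subseteq T$, with $T$ a spanning tree and $|H|=k$, such that

$$x_i=\frac Nk\Pr(i\in H),\qquad y_{ij}=\frac Nk\Pr(i\in H,\ j\in T),\qquad y_{ij}=y_{ji}. \tag{1}$$

Summing $y_{ij}=y_{ji}$ over $i$ gives $x_j=\Pr(j\in T)$, so membership in the spanning tree polytope is automatic. This relaxation is valid for every $1\le K\le n-1$, whether or not $K$ divides $n-1$. There are two natural ways to use it at a node of rank $s$.

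- The *plain* variant adds $x_i=1$ for $i\in E_1$ and $x_i=0$ for $i\in E_0$. This corresponds to the branching scheme of [17].
- The *contracted* variant deletes $E_0$, contracts $E_1$ and moves the interactions with $E_1$ into the constant and linear costs. It then uses (1) on the remaining graph, with $N=s$ and $k=\min\{K,s\}$.

In both variants we regard $T$ as a tree of the node. The expected size of $H\setminus E_1$ is the *effective level*

$$K_s=\frac{Ks}{n-1}\ \ \text{(plain)},\qquad K_s=\min\{K,s\}\ \ \text{(contracted)}.$$

Any relaxation may be strengthened by the semidefinite constraint

$$\begin{pmatrix}1&x^{\top}\\x&y\end{pmatrix}\succeq0. \tag{2}$$

## 3 Product Families in the Leaves of a Search Tree

A *$t$-box* consists of pairwise disjoint edge sets $F,B_1,\dots,B_{2t}$ with $|B_v|=2t$ for every $v$. We require that

$$T(z)=F\cup\{z_1,\dots,z_{2t}\}$$

is a spanning tree for every $z\in B_1\times\dots\times B_{2t}$. The sets $B_v$ are its *blocks*. A node *contains* the box if every $T(z)$ is a tree of the node.

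### 3.1 Existence of Boxes

Let $f_j$ be the number of forests of $G$ with $n-1-j$ edges. Such a forest has $j+1$ components, so it can be extended by one edge in at least $(j+1)\alpha n/2$ ways. Each extended forest arises at most $n$ times. This double counting, familiar from the study of bridge-addable classes [13], gives

$$f_j\le\tau\,(2/\alpha)^j/j!. \tag{3}$$

We use (3) to show that edge branching rarely confines many undiscovered tree edges to a small set of candidates.

**Proposition 2.** *If no leaf of a search tree contains a $t$-box, then the search tree has at least $\tau n^{-O(t)}$ leaves.*

*Proof.* Put $j_0=\lceil240t/\alpha\rceil$. Call a leaf *large* if it contains a tree and has rank at least $j_0+4t$. For a large leaf, delete $E_0$, contract $E_1$ and remove loops.

Consider the biconnected components of the resulting multigraph, including those with two vertices. Each component $C$ has an $st$-numbering [10]. This is an ordering in which every vertex but the first has an earlier neighbor, and every vertex but the last has a later neighbor. A *slot* is a pair $(C,v)$, where $v$ is a vertex of $C$ other than the first. The number of slots equals the rank. A slot is *thick* if $v$ has at least $4t$ edges in $C$, and *thin* otherwise.

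Suppose there are at least $4t$ thick slots. Each has $2t$ edges to earlier vertices or $2t$ edges to later vertices. Reverse the ordering of every component in which the second case is the more frequent. At least $2t$ pairs $(C,v)$ now have $2t$ edges to earlier vertices. Choosing one such backward edge at every vertex but the first, in every component, always gives a spanning tree. The leaf therefore contains a $t$-box, a contradiction.

Hence there are at least $j_0$ thin slots. Choose $j_0$ of them, and let $W$ consist of the edges of $C$ at $v$ for the chosen slots $(C,v)$. Then $|W|\le4tj_0$. Every tree of the leaf has at least $j_0$ edges in $W$: root its restriction to each component at the first vertex, and take the parent edges of the chosen slots.

Fix such a set $W$ for each large leaf. If $T$ belongs to that leaf, then $T\setminus W$ still contains $E_1$ and avoids $E_0$. Thus $T\setminus W$ determines the path to the leaf, and hence determines $W$. By (3), the number of spanning trees in large leaves is at most

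$$\sum_{j\ge j_0}f_j\frac{(4tj_0)^j}{j!}\le\tau\sum_{j\ge j_0}\left(\frac{8e^2tj_0}{\alpha j^2}\right)^j\le\tau\sum_{j\ge1}4^{-j}=\frac\tau3.$$

Every other leaf has at most $m^{j_0+4t}=n^{O(t)}$ trees. The leaves partition the spanning trees, so the claim follows. □

### 3.2 Fractional Points in a Box

Fix a $t$-box and split each block into $t$ *pairs* $a=\{a^+,a^-\}$. The first $t$ blocks form the *left side*, and the others form the *right side*. Let $z$ be uniform, and let $\chi$ be the incidence vector of $T(z)$. Put

$$\xi_a=\chi_{a^+}-\chi_{a^-}\in\{0,1,-1\}.$$

A *sign matrix* is a $t^2\times t^2$ matrix $Y$ with entries $\pm1$, indexed by left pairs $a$ and right pairs $b$. We also write $Y_{ba}=Y_{ab}$. Define a point in the space of $(x,y)$ by

$$w(\varepsilon,Y)=\mathbb E\Big[\Big(1+\varepsilon\sum_{a\text{ left},\ b\text{ right}}Y_{ab}\xi_a\xi_b\Big)(\chi,\chi\chi^{\top})\Big].$$

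It differs from the average of the trees of the box only on edges from opposite sides. There, for signs $\eta,\eta'$,

$$y_{a^{\eta}b^{\eta'}}=\frac{1+\varepsilon\eta\eta'Y_{ab}}{4t^2}. \tag{4}$$

Call $Y$ *regular* if $\|Y\|\le6t$ and, for every $\ell$, each submatrix with $\ell$ rows and columns in total has norm at most $6\sqrt{\ell\log n}$.

**Proposition 3.** *There is a constant $\gamma>0$ such that the following hold for $t\ge n^{3/4}$.*

*(a) All but an $o(1)$ fraction of the sign matrices are regular.*

*(b) If $Y$ is regular and $0\le\varepsilon\le1/6$, then $w(\varepsilon,Y)$ satisfies (2).*

*(c) Fix, independently of the costs, a box and a set $\mathcal Y$ containing at least half of the sign matrices. With probability at least $1-\exp(-\gamma^2t^4/128)$, some $Y\in\mathcal Y$ has the property that, for all $\varepsilon\ge0$, the point $w(\varepsilon,Y)$ costs at most*

$$\max_Tq(T)-\gamma\varepsilon t^2/16.$$

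*Proof.* (a) Consider a random matrix of signs with $\ell$ rows and columns in total. Its norm is at most twice the maximum of its bilinear form over two $1/4$-nets, which give at most $9^\ell$ pairs of unit vectors. So the norm exceeds $2u$ with probability at most $9^\ell e^{-u^2/2}$. For the whole matrix, take $u=3t$. For submatrices, take $u=3\sqrt{\ell\log n}$ and sum over at most $n^{2\ell}$ choices for each $\ell$.

(b) We have $\chi_{a^\pm}=(\xi_a^2\pm\xi_a)/2$. Hence any affine function of $\chi$ has the form $h_0+\sum v_a\xi_a$, where $h_0$ depends only on the squares $\xi_a^2$. The corresponding value of the quadratic form in (2) is

$$\mathbb Eh_0^2+\frac{\|v\|^2}{t}+\frac{2\varepsilon}{t^2}\sum_{a\text{ left},\ b\text{ right}}Y_{ab}v_av_b\ \ge\ \frac{\|v\|^2}{t^2}\,(t-\varepsilon\|Y\|)\ \ge0.$$

(c) Put $J_{ab}=c_{a^+b^-}+c_{a^-b^+}-c_{a^+b^+}-c_{a^-b^-}$. These $t^4$ variables are independent, identically distributed and symmetric, with values in $[-2,2]$. Let $\gamma=\mathbb E|J_{ab}|>0$. By (4), the cost of $w(\varepsilon,Y)$ is

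$$\mathbb E_z\,q(T(z))-\varepsilon\langle Y,J\rangle/(4t^2).$$

Let $h(J)=\max\{0,\max_{Y\in\mathcal Y}\langle Y,J\rangle\}$. The signs of $J$, with zeros signed at random, are uniform and independent of the absolute values. They form a member of $\mathcal Y$ with probability at least $1/2$, so $\mathbb Eh\ge\gamma t^4/2$. Each entry changes $h$ by at most 4. Therefore $\Pr(h\le\gamma t^4/4)\le\exp(-\gamma^2t^4/128)$. □

We will have $t^4\ge n^3\log n$, while there are only $3^m$ possible nodes. Part (c) can therefore be applied to all nodes at once.

## 4 Branch-and-bound with the Subgraph Enumeration Hierarchy

For either variant and real $s>0$, define

$$g(s)=\frac{s^2}{\sqrt{1+K_s/\log n}},\qquad
r=\begin{cases}n^{3/4}\log^{1/4}n+n^{2/3}K^{1/3}&\text{(plain)},\\ n^{3/4}(K+\log n)^{1/4}&\text{(contracted)}.\end{cases}$$

In both cases $K\le r=O(n)$. Substitution and the inequality $K_{\lambda s}\le\lambda K_s$ give

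$$g(r)=\Theta(\Delta),\qquad g(\lambda s)\ge\lambda^{3/2}g(s)\quad\text{for }\lambda\ge1. \tag{5}$$

### 4.1 The Error of the Bound at a Node

**Proposition 4.** *Whp, at every node of rank $s\ge1$ that contains a tree, the level $K$ bound is at least the cost of the best tree of the node minus $5g(s)$.*

*Proof.* Let $(H,T)$ attain the bound $Z$, and put $H'=H\setminus E_1$ and $T'=T\setminus E_1$. Let $L(T)$ be the cost of $T$ without the interactions between distinct edges of $T'$.

In the plain variant, (1) gives $y_{ji}=y_{ij}=x_i$ for $j\in E_1$. In the contracted variant, this substitution is built into the objective. Since $x_i=\Pr(i\in T)$ and $N/k=s/K_s$, both variants have

$$Z=\mathbb EL(T)+\frac{s}{2K_s}\,\mathbb E\sum_{i\in H'}\sum_{j\in T'\setminus\{i\}}c_{ij}.$$

The costs lie in $[0,1]$, so $\mathbb Eq(T)-Z\le s^2/2$. Also, $\mathbb E|H'|=K_s\le s$. Proposition 1(a) and Jensen's inequality give

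$$\mathbb Eq(T)-Z=\frac12\mathbb E\Lambda(T',T')-\frac{s}{2K_s}\mathbb E\Lambda(H',T')\le3s^2\sqrt{\frac{\log n}{K_s}}.$$

The smaller of the two estimates is at most $5g(s)$. □

### 4.2 Feasible Points in a Box

In the other direction, we let the part of $T$ outside $H$ respond to $H$, while keeping $y$ exactly symmetric. The next lemma, proved in Appendix A, provides the response of one block.

**Lemma 1.** *Consider a $t$-box with $t\ge n^{3/4}$. Let $1\le k_0\le t$ be an integer, and put*

$$\rho=\sqrt{\frac{\log t}{4(k_0+\log n)}}.$$

*All but an $o(1)$ fraction of the sign matrices have the following property. For every block $B$ and every set $I$ of at most $k_0$ pairs on the opposite side, some randomized rule maps a uniform $\eta\in\{\pm1\}^I$ to an edge $e\in B$ with*

$$\Pr(e=b^\pm)=\frac1{2t},\qquad \mathbb E\big[\eta_a\mathbf 1\{e=b^\pm\}\big]=\pm\frac{\rho Y_{ab}}{36t}$$

*for all pairs $b$ of $B$ and all $a\in I$.*

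**Proposition 5.** *Suppose a node contains a $t$-box with $t\ge r$. There is $\varepsilon\le1/6$ with $\varepsilon t^2=\Omega(g(2t))$ such that $w(\varepsilon,Y)$ is feasible for level $K$ at that node, for all but an $o(1)$ fraction of the sign matrices.*

*Proof.* Put $k_0=\lceil K_{2t}\rceil\le K\le t$, and let $Y$ have the property of Lemma 1.

The $N$ edges of $T(z)$ that are eligible for $H$ occupy $N$ *positions*: one for each block and one for each eligible edge of $F$. Independently of $z$, select $k$ positions as follows. The number of selected blocks is $2tk/N$, rounded up or down at random so that its mean is preserved. Given that number, select the blocks and the other positions uniformly. Every position is then selected with probability $k/N$, and the set $S$ of selected blocks has size at most $k_0$.

Let $H$ consist of the edges of $T(z)$ in the selected positions. For each block outside $S$, replace its edge using the rule of Lemma 1. Here $I$ is the set of pairs used by $z$ in the selected blocks of the opposite side, and $\eta$ records their signs. The result is a tree $T\supseteq H$ of the box.

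Given $S$, each replacement is uniform in its block and independent of the coordinates of $z$ on its own side. Hence (1) agrees with the average over the box, except for edges on opposite sides. For those edges, Lemma 1 gives (4) with

$$\varepsilon=\frac\rho{18}\Pr(v\notin S\mid u\in S).$$

The conditional probability is the same for all distinct blocks $u,v$, so $y$ is symmetric and the point is $w(\varepsilon,Y)$. That probability is at least $1-(k_0-1)/(2t-1)\ge1/2$. Thus $\rho/36\le\varepsilon\le1/6$. Finally, $\rho t^2=\Omega(g(2t))$ because $\log t\ge\frac34\log n$. □

### 4.3 The Number of Nodes

**Theorem 1.** *Assume the model of Section 2 and let $1\le K\le n-1$. Use either variant of level $K$, with or without (2). Whp, every edge-branching BB algorithm creates at least $\tau n^{-O(r)}$ nodes. Whp, every such algorithm that starts from a locally optimal incumbent creates at most $\tau n^{-\Omega(r)}$ nodes.*

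*Proof.* For the lower bound, let $t=\lceil Cr\rceil$, where $C$ is a large constant. For every possible node that contains a $t$-box, fix one box. Let $\mathcal Y$ be the set of regular matrices to which Proposition 5 applies.

By Proposition 3 and a union bound, whp every such node has a feasible point that satisfies (2) and costs at most $\max_Tq(T)-\Omega(g(2t))$. By (5), the subtracted term exceeds $4\Delta$ when $C$ is large. By Proposition 1(a), the bound of the node is then below the optimum. Hence no leaf contains a $t$-box, and Proposition 2 applies.

For the upper bound, use (5) to choose a constant $\delta>0$ with $5g(\delta r)\le\sigma\Delta/10$. By Proposition 1(b), every branched node has a bound below $M-\sigma\Delta/5$. If its rank is at most $\delta r$, Proposition 4 shows that it contains a tree of cost at most $M-\sigma\Delta/10$. This also holds at rank zero, where the bound is exact. So the set $E_1$ of a branched node is either a subset of a tree counted in Proposition 1(c), or a forest counted by $f_j$ for some $j>\delta r$.

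Two nodes with the same $E_1$ lie on a common path from the root. Otherwise, the edge at which their paths separate would be imposed in one and forbidden in the other. Thus at most $m+1$ nodes share a set $E_1$. By (3), the number of branched nodes is at most

$$(m+1)\,\tau\Big(2^nn^{-\sigma^2n/50}+\sum_{j>\delta r}\frac{(2/\alpha)^j}{j!}\Big)=\tau n^{-\Omega(r)},$$

where we used $n^{3/4}\le r=O(n)$. This quantity is at least one, since Proposition 1(c) counts the initial tree. The total number of nodes is therefore at most three times as large. □

When $K$ divides $n-1$, the lower bound also covers the Lagrangian duals of [17] that relax the symmetry of $y$, keep integrality in the subproblem and use all forests with $K$ edges. To see this, partition the positions in Proposition 5 at random into groups of size $K$, spreading the blocks as evenly as possible. Draw a responding tree for each group. This gives a random integer solution of the subproblem whose mean is $w(\varepsilon,Y)$. The Lagrangian penalty vanishes at that mean, whatever the multipliers.

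## 5 Branch-and-bound with Arbitrary Linear Relaxations

A *relaxation of size $R$* for a node is a system of at most $R$ linear inequalities, and any number of equations, in $x$, $y$ and auxiliary variables. For each tree of the node, the point $(\chi,\chi\chi^\top)$ must extend to a solution. The objective is $\sum q_{ij}y_{ij}$.

Some independence from the costs is needed, since one cost-dependent inequality can make the bound exact. We allow every possible node its own list of at most $2^{n^3}$ relaxations, fixed before the costs are drawn. The algorithm may choose from that list after seeing the costs.

### 5.1 A Signed Density on a Box

Fix a $t$-box, an integer $K\ge1$ and a regular $Y$. Put

$$\ell=180K,\qquad\beta=\min\{\ell,6\sqrt{\ell\log n}\},\qquad\varepsilon=\frac2\pi\arcsin\frac1\beta.$$

Then $\varepsilon=\Theta(1/\beta)$ and $\varepsilon\le1/6$. In this section, $I$ denotes a set of pairs from distinct blocks, and $\xi_I=\prod_{a\in I}\xi_a$.

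For $|I|\le\ell$, take a centered Gaussian vector indexed by $I$ with unit variances. Give it covariance $Y_{ab}/\beta$ between pairs on opposite sides, and zero covariance between distinct pairs on the same side. Regularity makes this a valid covariance matrix. The distributions of its signs $(\zeta_a)_{a\in I}$ are consistent under restriction of $I$. Define

$$m_I=\mathbb E\prod_{a\in I}\zeta_a,\qquad\Psi_Y(z)=\sum_{|I|\le\ell}m_I\,\xi_I(z).$$

We have $m_\emptyset=1$ and $m_{\{a\}}=0$. The second moment $m_{\{a,b\}}$ equals $\varepsilon Y_{ab}$ for opposite sides and zero otherwise. Terms with $|I|\ge3$ are orthogonal to functions of two blocks. Therefore

$$\mathbb E\Psi_Y=1,\qquad\mathbb E\big[\Psi_Y\cdot(\chi,\chi\chi^\top)\big]=w(\varepsilon,Y). \tag{6}$$

The function $\Psi_Y$ may take negative values. The next lemma, proved in Appendix A, shows that a fixed nonnegative function rarely detects this. Write $u^-=\max\{-u,0\}$.

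**Lemma 2.** *Let $K\le n^{2/5}$ and $t\ge n^{3/4}K^{1/4}$. Let $f$ map $B_1\times\dots\times B_{2t}$ to $[0,1]$. If $Y$ is a uniformly random regular sign matrix, then*

$$\mathbb E_Y\big(\mathbb E_z[\Psi_Yf]\big)^-\le2n^{-3K}.$$

### 5.2 The Number of Nodes

**Theorem 2.** *Assume the model of Section 2, and let $1\le K\le n^{2/5}$ be an integer. Fix, independently of the costs, a list of at most $2^{n^3}$ relaxations of size $n^K$ for each node. Whp, every edge-branching BB algorithm that bounds each node by a relaxation from its list, with or without (2), creates at least $\tau n^{-O(r^*)}$ nodes, where*

$$r^*=n^{3/4}\big(K\log n\cdot\min\{K,\log n\}\big)^{1/4}.$$

*Proof.* Let $R=n^K$ and $t=\lceil C\sqrt{\beta\Delta}\rceil$, where $C$ is a large constant. Then $t=O(r^*)$, $t\ge n^{3/4}K^{1/4}$ and $t^4\ge n^3\log n$.

Fix a node containing a $t$-box, one such box, and one relaxation from the list of the node. For each $z$, fix a solution $u(z)$ that extends $T(z)$. Let $s_i(z)\ge0$ be its slack in the $i$-th inequality, and let $z^{(i)}$ maximize that slack. By repeating an inequality or adding trivial ones, we may assume there are exactly $R$ of them.

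Let $\mathcal Y$ be the set of regular $Y$ satisfying

$$\mathbb E_z[\Psi_Ys_i]\ge-s_i(z^{(i)})/R\qquad\text{for }i=1,\dots,R.$$

Apply Lemma 2 to each nonzero slack function, divided by its maximum. By Markov's inequality, these conditions exclude at most a fraction $2R^2n^{-3K}=o(1)$ of the regular matrices. So $\mathcal Y$ contains at least half of all sign matrices, and it does not depend on the costs.

For $Y\in\mathcal Y$, consider

$$u^*=\frac12\,\mathbb E_z[\Psi_Y(z)u(z)]+\frac1{2R}\sum_{i=1}^Ru(z^{(i)}).$$

This is an affine combination of solutions, so it satisfies the equations. It satisfies the inequalities by the definition of $\mathcal Y$. By (6), its projection on $(x,y)$ is the midpoint of $w(\varepsilon,Y)$ and an average of trees. It therefore satisfies (2), by Proposition 3(b).

Apply Proposition 3(c) with a union bound over the at most $3^m2^{n^3}$ choices of node and relaxation. Whp, each of these relaxations has value at most

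$$\max_Tq(T)-\gamma\varepsilon t^2/32.$$

Since $\varepsilon t^2=\Omega(C^2\Delta)$, this is below the optimum for large $C$, by Proposition 1(a). Hence no leaf contains a $t$-box, and Proposition 2 completes the proof. □

Using Martin's compact formulation of the spanning tree polytope [11], level $K$ has size $n^{O(K)}$. Moreover,

$$r^*\le n^{3/4}(K+\log n)^{1/4}\sqrt{\min\{K,\log n\}}.$$

Thus, in the range of Theorem 2, the contracted hierarchy has the best possible relation between size and saving, up to a factor $O(\sqrt{\log n})$ in $r$. For polynomial size, Theorem 2 matches the upper bound of Theorem 1 at $K=1$, whose proof applies equally to any stronger bound.

**Corollary 1.** *Assume the model of Section 2. Suppose each node uses a cost-independent relaxation of size $n^{O(1)}$ that is at least as strong as $F_1$, with or without (2). Whp, every edge-branching BB algorithm that starts from a locally optimal incumbent creates*

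$$\tau\exp\big(-\Theta(n^{3/4}\log^{5/4}n)\big)$$

*nodes. The constants may also depend on the exponent of the size.* □

The lower bound does not require the relaxation to dominate $F_1$. It applies to any fixed level of RLT, to fixed levels of $F_2$ with the reduced forest families of [17, Proposition 4], and to the doubly nonnegative relaxations of [14].

## 6 Conclusion

For independent bounded costs on graphs of linear edge-connectivity, we determined the saving of edge-branching BB at every level of the hierarchy of [17], up to a constant factor in the exponent. Within that precision, the branching rule does not matter, and the first level is as good as any cost-independent LP of polynomial size. Higher levels are weakened by edges that have already been imposed. Contracting those edges gives a nearly optimal use of LP size.

The results are asymptotic and do not predict running times at the sizes tested in [17]. For arbitrary LPs, a factor $O(\sqrt{\log n})$ and the range $K>n^{2/5}$ remain open. Our lower bounds do not cover branching on general disjunctions, semidefinite lifts beyond (2), or integer Lagrangian subproblems over reduced forest families.

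## A Proofs

We use two facts about independent uniform signs $\eta_a$.

- *Khintchine's inequality* [21]: $\mathbb E|\sum v_a\eta_a|\ge\|v\|/\sqrt2$.
- *Hypercontractivity* [15, Chapter 9]: a multilinear polynomial $P$ of degree $j$ satisfies $\|P\|_p\le p^{j/2}\|P\|_2$ for $p\ge2$, where $\|P\|_p=(\mathbb E|P|^p)^{1/p}$.

All densities are taken with respect to the uniform distribution.

### A.1 Proof of Lemma 1

We first show that almost all $Y$ satisfy

$$\sum_{b'\text{ in }B}X_{b'}\le4t,\qquad\text{where }X_{b'}=\prod_{a\in I}(1+\rho^2Y_{ab}Y_{ab'}), \tag{7}$$

for all $B$ and $I$ as in the lemma and all pairs $b$ of $B$.

There are at most $n^{2k_0+2}$ choices of $(I,b)$. Fix one and condition on the entries $Y_{ab}$, $a\in I$. Every $X_{b'}$ lies in $[0,t^{1/4}]$, and those with $b'\ne b$ are independent with mean one.

If $k_0\le t^{1/3}$, Hoeffding's inequality shows that (7) fails with probability at most $e^{-2\sqrt t}$.

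If $k_0>t^{1/3}$, then for $b'\ne b$,

$$\Pr(X_{b'}>e)\le\Pr\Big(\sum_{a\in I}Y_{ab}Y_{ab'}>\rho^{-2}\Big)\le\exp(-8k_0/\log^2t).$$

The probability that at least $t^{3/4}$ of these variables exceed $e$ is at most

$$\big(t\exp(-8k_0/\log^2t)\big)^{t^{3/4}}\le\exp(-k_0t^{3/4}/\log^2t).$$

Otherwise the sum in (7) is at most $et+t+t^{1/4}\le4t$. In both cases the failure probability is $o(n^{-2k_0-2})$, which proves the claim.

Now assume (7) and fix $B$ and $I$. On $\{\pm1\}^I$, define the densities

$$\lambda_b(\eta)=\prod_{a\in I}(1+\rho Y_{ab}\eta_a),\qquad\bar\lambda=\frac1t\sum_b\lambda_b.$$

Condition (7) says that $\mathbb E[\lambda_b\bar\lambda]\le4$. So the event $A=\{\bar\lambda\le8\}$ has probability $p_b\ge1/2$ under $\lambda_b$.

Under $\lambda_b$, the coordinates are independent, with means $\rho Y_{ab}$ and variances at most one. Applying Cauchy–Schwarz in each unit direction shows that the vector

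$$d_b=\mathbb E[\lambda_b\mathbf 1_A\,\eta]/p_b-\rho\,(Y_{ab})_{a\in I}$$

has norm at most $p_b^{-1/2}\le\sqrt2$. The compact convex set $\{\mathbb E[\psi\eta]:|\psi|\le2\}$ has support function $2\,\mathbb E|\langle v,\eta\rangle|\ge\sqrt2\|v\|$. It therefore contains $d_b$. Choose a function $\psi_b$ with $|\psi_b|\le2$ and $\mathbb E[\psi_b\eta]=d_b$.

Let $\varphi_b$ be the odd part, under $\eta\mapsto-\eta$, of the function $(\lambda_b\mathbf 1_A/p_b-\psi_b)/(18t)$. Then

$$\mathbb E[\varphi_b\eta_a]=\frac{\rho Y_{ab}}{18t},\qquad\sum_b|\varphi_b|\le\frac{16t+2t}{18t}=1,\qquad\mathbb E|\varphi_b|\le\frac1{6t}.$$

Given $\eta$, the rule selects each pair $b$ with probability $|\varphi_b(\eta)|$ and takes its edge with the sign of $\varphi_b(\eta)$. With the remaining probability, it selects a pair $b$ with probability proportional to $1/t-\mathbb E|\varphi_b|$ and takes a uniform sign.

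The conditional probability of $b^\pm$ is then $(\pi_b(\eta)\pm\varphi_b(\eta))/2$, where $\pi_b$ is an even function with mean $1/t$. Since $\varphi_b$ is odd, both required identities follow. □

### A.2 Proof of Lemma 2

Assign an independent uniform sign $D_a$ to every pair, and write $D_I=\prod_{a\in I}D_a$. Replacing $Y_{ab}$ by $D_aD_bY_{ab}$ preserves the uniform distribution on regular matrices, and it replaces $m_I$ by $D_Im_I$. It therefore suffices to fix a regular $Y$ and prove the bound for

$$\Psi=\sum_{|I|\le\ell}m_ID_I\xi_I,$$

with the expectation taken over $D$. Put $p=6K\log n$.

The functions $\xi_I$ are orthogonal, and $\mathbb E\xi_I^2=t^{-|I|}$. Writing $\widehat h(I)=\mathbb E[h\xi_I]$, Bessel's inequality gives

$$\sum_It^{|I|}\,\widehat h(I)^2\le\mathbb Eh^2. \tag{8}$$

**Decomposition.** Repeat the following step while $\mathbb Ef\ge e^{-p}$. Consider the distribution proportional to $f$. Choose a maximal set $S$ of blocks, possibly empty, for which some value $\omega$ has

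$$\Pr(z_S=\omega)\ge(2t)^{-0.95|S|}.$$

Subtract the piece $f\cdot\mathbf 1\{z_S=\omega\}$ from $f$. The support shrinks at each step, so the process ends.

The displayed probability is at most $e^p(2t)^{-|S|}$. Since $t\ge n^{3/4}$, it follows that $|S|\le160K$. Let $h$ be the conditional density of the other blocks, given $z_S=\omega$. Then $h\le e^p$. By maximality of $S$, any fixed values of $j$ other blocks have probability at most $(2t)^{-0.95j}$ under $h$.

The final remainder $f_0$ has $\mathbb Ef_0^2\le e^{-p}$. By (8) and $|m_I|\le1$,

$$\mathbb E_D\big|\mathbb E_z[\Psi f_0]\big|\le\Big(\sum_I\widehat{f_0}(I)^2\Big)^{1/2}\le n^{-3K}.$$

The means of the pieces sum to at most one. So it remains to show, for each piece, that

$$\mathbb E_D\big(\mathbb E[h\,\Psi(\omega,\cdot)]\big)^-\le n^{-3K}. \tag{9}$$

**Coefficients of $h$.** From now on, $I$ uses only blocks outside $S$. We claim that, for $1\le j\le20K$,

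$$\sum_{|I|=j}\widehat h(I)^2\le e^2\,(4p\,t^{-0.95})^j. \tag{10}$$

First, let $\theta\le e^u$ be a density on a cube of signs, with $u\ge2$, and let $\theta_j$ be its homogeneous part of degree $j$. Hölder's inequality and hypercontractivity give

$$\|\theta_j\|_2^2=\mathbb E[\theta\theta_j]\le\|\theta\|_{u/(u-1)}\|\theta_j\|_u\le e\,u^{j/2}\|\theta_j\|_2.$$

Thus $\|\theta_j\|_2^2\le e^2u^j$.

Now sample from $h$. Let $P$ be the set of pairs used, let $\bar h(P)$ be its marginal density, and let $\theta^P$ be the conditional density of the signs. Then $\theta^P\le e^{p+U}$, where $U=\max\{0,-\log\bar h(P)\}$. Since $\Pr(U>v)\le e^{-v}$, Minkowski's inequality gives $\mathbb E(p+U)^j\le(p+j)^j\le(2p)^j$.

Let $\widehat{\theta^P}(I)$ be the Fourier coefficient of $\theta^P$ on the signs of $I\subseteq P$. By Cauchy–Schwarz,

$$\widehat h(I)^2=\Big(\mathbb E\big[\mathbf 1\{I\subseteq P\}\,\widehat{\theta^P}(I)\big]\Big)^2\le\Pr(I\subseteq P)\ \mathbb E\big[\mathbf 1\{I\subseteq P\}\,\widehat{\theta^P}(I)^2\big].$$

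For $|I|=j$, we have $\Pr(I\subseteq P)\le(2t^{-0.95})^j$. Summing over $I$ and applying the estimate for densities on the cube proves (10).

**The negative part.** Let $I_\omega$ be the set of pairs used by $\omega$, and condition on $D_a$ for $a\in I_\omega$. Then

$$\mathbb E[h\,\Psi(\omega,\cdot)]=\sum_{|I|\le\ell}Z_I\,\widehat h(I)\,D_I,\qquad Z_I=\sum_{\substack{I'\subseteq I_\omega\\|I'|+|I|\le\ell}}m_{I\cup I'}D_{I'}\xi_{I'}(\omega).$$

We always have $|Z_I|\le2^{160K}$. By (8), the sum of the terms with $|I|>20K$ has expected absolute value at most

$$2^{160K}(t^{-20K}e^p)^{1/2}\le2^{160K}n^{-4.5K}.$$

If $|I|\le20K$, every subset of $I_\omega$ occurs in $Z_I$, because $\ell=180K$. Consistency of the Gaussian signs gives

$$Z_I=\mathbb E_\zeta\Big[\prod_{a\in I}\zeta_a\prod_{a\in I_\omega}\big(1+\zeta_aD_a\xi_a(\omega)\big)\Big].$$

The second product is nonnegative, so $|Z_I|\le Z_\emptyset$. If $Z_\emptyset=0$, all these terms vanish. Otherwise they sum to $Z_\emptyset(1+X)$, where $X$ is a polynomial in the remaining signs $D_a$. It has no constant term, and the coefficient of $D_I$ is at most $|\widehat h(I)|$ in absolute value. Hypercontractivity and (10) give

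$$\|X\|_p\le e\sum_{j\ge1}\big(4p^2t^{-0.95}\big)^{j/2}.$$

The hypotheses imply $t\ge K^{17/8}$, so $p^2\le36\,t^{16/17}\log^2n=o(t^{0.95})$. Hence $\|X\|_p\le1/e$ for large $n$, and

$$\mathbb E(1+X)^-\le\mathbb E|X|^p\le e^{-p}=n^{-6K}.$$

The left side of (9) is therefore at most $2^{160K}(n^{-4.5K}+n^{-6K})\le n^{-3K}$. □
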